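\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\newcommand{\proof}{\noindent{\sc Proof.\quad}}
\newcommand{\pend}{\hfill$\square$\par\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\vp}{\varphi}
\newcommand{\lel}{\preccurlyeq}
\newcommand{\idif}{\mathbin{\dot-}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\Int}{int}

\begin{document}
\title{The variational inequalities of set-optimization,\\ almost everywhere}
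\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a convex set-valued function on $\R^n$, a Stampacchia inequality is sufficient and a Minty inequality is necessary for minimality, and neither converse holds. We prove that both converses hold at Lebesgue almost every point if the values are semialgebraic sets. The dependence on the variable is only required to be convex. For functions of two variables, the Minty inequality remains sufficient almost everywhere for arbitrary values in a locally convex space, even under pseudoconvexity. The Stampacchia inequality behaves differently: we construct a convex function on the unit square, with smooth scalarizations, whose minimizers violate it on a set of measure arbitrarily close to one. For convex vector optimization with a pointed semialgebraic cone, it follows that almost every efficient point is properly efficient.
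\end{abstract}

\section{Introduction}

Variational inequalities entered vector optimization with the work of Giannessi \cite{Gi80,Gi98}. For finitely many differentiable convex objectives, the Stampacchia inequality is sufficient for efficiency and the Minty inequality is equivalent to it; see \cite{CGR,YYT} for pseudoconvex objectives. Crespi and Schrage \cite{CS} carried both inequalities over to convex set-valued functions, using the solution concept of \cite{HL}. In that setting
\[
\text{Stampacchia solution}\ \Longrightarrow\ \text{minimizer}\ \Longrightarrow\ \text{Minty solution},
\]
and they showed by examples that neither arrow can be reversed. They reversed the second one when finitely many scalarizations suffice to verify the Minty inequality, and asked to what extent convexity is needed. Pseudoconvex functions were treated in \cite{CHS}, again with a finite set of scalarizations. The equivalences of \cite{CRS,CS2} that need no such set concern the larger class of weak minimizers.

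Counterexamples do not tell whether the inequalities give the wrong answer rarely or often. This paper studies the Lebesgue measure of the set where they do. The question is natural in set-optimization, where infinitely many scalarizations compete and the minimizers may well have positive volume. We prove three theorems.
\begin{enumerate}[(1)]
\item If $f$ is convex on $\R^n$ and its values are semialgebraic, both arrows can be reversed almost everywhere (Theorem \ref{thm:A}). Here the Stampacchia inequality is taken in Giannessi's form; the stronger forms of \cite{CS} may be used if $f$ is constant on no segment. Polyhedra, ellipsoids and spectrahedra are admissible values. Their complexity need not be bounded, and the graph of $f$ need not be semialgebraic or smooth.
\item If $n\le2$, the second arrow can be reversed almost everywhere for every convex or pseudoconvex function with values in any locally convex space (Theorem \ref{thm:B}). For larger $n$ we show that almost every Minty solution can be improved only within a set of codimension at least two.
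\item For general values the first arrow cannot be reversed almost everywhere. There is a convex function on the unit square, with smooth scalarizations, whose minimizers violate the Stampacchia inequality on a set of measure greater than $1-\varepsilon$ (Theorem \ref{thm:C}).
\end{enumerate}
Whether the second arrow can be reversed almost everywhere for arbitrary values and $n\ge3$ is not settled here.

The classical comparisons between efficient and properly efficient points are density theorems \cite{ABB,Ge}. Genericity theorems such as those of \cite{DIL} perturb the problem and assume a semialgebraic graph. Our results concern a fixed problem, and we know of no earlier measure estimate for these exceptional sets. Geometrically, they are sets of end points of segments, and such sets can have positive measure \cite{La,Ni}. Two of our tools come from that subject. Excluding end points by a Lipschitz field of directions is familiar from Monge's transport problem \cite{CFM}, and the trimmed triangles of Lemma \ref{lem:zigzag} follow classical constructions of Kakeya and Nikodym sets, compare \cite{Cu}.

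Section 2 fixes the setting and collects auxiliary facts. The variational inequalities and the three theorems are found in Section 3. Section 4 draws the consequences for vector optimization.

\section{Preliminaries}

\subsection{Order and operations with sets}

Let $Z$ be a locally convex Hausdorff space and $C\subsetneq Z$ a closed convex cone, with negative dual cone $C^-\subseteq Z^*$. As in \cite{CS}, the image space is
\[
\G(Z,C)=\{A\subseteq Z\mid A=\cl\co(A+C)\},
\]
ordered by $A_1\lel A_2\Leftrightarrow A_1\supseteq A_2$. The residual of two sets is $A_1\idif A_2=\{z\in Z\mid A_2+z\subseteq A_1\}$.

For $a,b\in\R^n$, $[a,b]$ and $(a,b)$ denote the closed and the open segment. The outer Lebesgue measure of a set $A$ is written $|A|$. Recall that almost every point of an arbitrary set is a point of outer density one. The dimension of a convex set is that of its affine hull, and $\dim\emptyset=-1$.

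\subsection{Set-valued functions}

A function $f:\R^n\to\G(Z,C)$ is convex if its graph is convex. Its domain is $\dom f=\{x\mid f(x)\ne\emptyset\}$ and its scalarizations are
\[
\vp_{z^*}(x)=\inf\{-z^*(z)\mid z\in f(x)\},\qquad z^*\in C^-.
\]
By separation, $f(y)\lel f(x)$ holds if and only if $\vp_{z^*}(y)\le\vp_{z^*}(x)$ for all $z^*\in C^-$. A point $x_0$ is a \emph{minimizer} if $f(x)\lel f(x_0)$ implies $f(x)=f(x_0)$.

All our functions have a convex domain. We set
\[
\Omega=\Int\dom f,\qquad B=\{z^*\in C^-\mid \vp_{z^*}\text{ is real-valued on }\dom f\}.
\]
As $\dom f\setminus\Omega$ is a null set, we assume $\Omega\ne\emptyset$ and test only points of $\Omega$ for minimality. If $f$ is convex, so are its scalarizations. Those with $z^*\in B$ are continuous on $\Omega$, and the others equal $-\infty$ on $\Omega$ \cite[Theorems 7.2 and 10.1]{Ro}. We exclude the trivial case $B=\{0\}$, in which $f=Z$ on $\Omega$.

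\begin{example}\label{ex:sigma}
Let $S\subseteq\R^n$ be convex and let $\sigma:S\times[0,1]\to\R$ be continuous, convex in the first and concave in the second variable. Set
\[
f_\sigma(x)=\{z\in\R^2\mid \forall\theta\in[0,1]:\ \theta z_1+(1-\theta)z_2\ge\sigma(x,\theta)\}
\]
on $S$, and $f_\sigma=\emptyset$ elsewhere. Then $f_\sigma:\R^n\to\G(\R^2,\R^2_+)$ is convex. By \cite[Theorem 13.2]{Ro}, its scalarization for $z^*=-(\theta,1-\theta)$ is $\sigma(\cdot,\theta)$.
\end{example}

\subsection{Directional derivatives}

For $z^*\in B$ and $x\in\dom f$ we use the lower Dini derivative, and for convex $f$ also the set-valued derivative of \cite{CS}:
\[
\vp'_{z^*}(x,u)=\liminf_{s\downarrow0}\frac{\vp_{z^*}(x+su)-\vp_{z^*}(x)}{s},
\qquad
f'(x,u)=\cl\bigcup_{s>0}\frac1s\bigl(f(x+su)\idif f(x)\bigr).
\]

\begin{definition}
We call $f$ pseudoconvex if $\dom f$ is convex, every scalarization $\vp$ is real-valued and continuous on $\dom f$, and for $a,b\in\dom f$ the inequality $\vp(a)<\vp(b)$ implies $\vp'(b,a-b)<0$.
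\end{definition}

The next lemma is a known form of semistrict quasiconvexity, compare \cite[Section 4]{CHS}.

\begin{lemma}\label{lem:mono}
Let $f$ be convex or pseudoconvex, $\vp=\vp_{z^*}$ with $z^*\in B$, $a,b\in\dom f$ and $x\in(a,b)$. Then
\begin{equation}\label{eq:mono}
\vp(b)\le\vp(x)\quad\Rightarrow\quad\vp(x)\le\vp(a).
\end{equation}
In particular, $\vp$ is quasiconvex.
\end{lemma}
\proof
The convex case is clear. In the pseudoconvex case, suppose first that $\max\{\vp(a),\vp(b)\}<\rho<\vp(c)$ for some $c\in(a,b)$. The last point $c'\in(a,c)$ with $\vp(c')=\rho$ satisfies $\vp'(c',b-c')\ge0$, although $\vp(b)<\vp(c')$. This is impossible, so $\vp$ is quasiconvex. If \eqref{eq:mono} failed, quasiconvexity would make $\vp$ constant on $[x,b]$. Then $\vp'(b,a-b)=0$ and $\vp(a)<\vp(b)$, again a contradiction.
\pend

Let $f$ be convex or pseudoconvex. For $x,y\in\Omega$ we abbreviate $f(y)\lel f(x)$ to $y\preceq x$. This means $\vp_{z^*}(y)\le\vp_{z^*}(x)$ for all $z^*\in B$, so the relation is closed in $\Omega\times\Omega$. The set of improvements of $x_0\in\Omega$ is
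\[
D(x_0)=\{y\in\Omega\mid y\preceq x_0,\ f(y)\ne f(x_0)\}.
\]

\begin{lemma}\label{lem:order}
Let $f$ be convex or pseudoconvex and $x_0\in\Omega$.
\begin{enumerate}[(a)]
\item The set $D(x_0)$ is convex and contains $(x_0,y)$ whenever it contains $y$. It is empty if and only if $x_0$ is a minimizer.
\item Let $y_1,y_2\in\Omega$, $0<\lambda<1$ and $a_1,a_2\in(1-\lambda)x_0+\lambda[y_1,y_2]$. If $y_1\preceq a_1$ and $y_2\preceq a_2$, then $y_1\preceq x_0$ and $y_2\preceq x_0$.
\end{enumerate}
\end{lemma}
\proof
(a) Let $f(y)\supsetneq f(x_0)$, let $y'\in\Omega$ satisfy $y'\preceq x_0$, and let $x\in(y,y')$. Then $x\in\Omega$, and $x\preceq x_0$ by quasiconvexity. Some scalarization, necessarily with index in $B$, satisfies $\vp(y)<\vp(x_0)$. If $\vp(x)=\vp(x_0)$, then $\vp(y')\le\vp(x)$, and \eqref{eq:mono} gives the false inequality $\vp(x)\le\vp(y)$. Hence $x\in D(x_0)$. All claims follow by taking $y'\in D(x_0)$ or $y'=x_0$.

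(b) Fix $\vp=\vp_{z^*}$ with $z^*\in B$, say with $\vp(y_2)\le\vp(y_1)$. Write $a_1=(1-\lambda)x_0+\lambda y$ with $y\in[y_1,y_2]$. Then $\vp(y)\le\vp(y_1)\le\vp(a_1)$, and \eqref{eq:mono} yields $\vp(a_1)\le\vp(x_0)$. Thus $\vp(y_2)\le\vp(y_1)\le\vp(x_0)$.
\pend

\subsection{Semialgebraic functions}

A subset of $\R^l$ is \emph{semialgebraic over} a subfield $K\subseteq\R$ if it is a finite Boolean combination of sets $\{Q>0\}$, where the polynomials $Q$ have coefficients in $K$. A map is called so if its graph is. For $K=\R$ the field is not mentioned. We need the following standard facts, see \cite[Chapters 2 and 5]{BPR} and \cite[Chapters 6 and 7]{vdD}.
\begin{enumerate}[(S1)]
\item A set defined by a first-order formula from sets that are semialgebraic over $K$ is semialgebraic over $K$.
\item A set that is semialgebraic over $K$ and has empty interior lies in the zero set of a nonzero polynomial over $K$. In particular, it is nowhere dense.
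\item Let $W\subseteq\R^l$ be open and semialgebraic over $K$, and let $Q(\xi,y)$ be a nonzero polynomial over $K$. A dense subset of $W$ is a finite union of connected open sets, semialgebraic over $K$, on each of which the real roots of $Q(\xi,\cdot)$ are given by finitely many continuous functions $y_1(\xi)<\dots<y_j(\xi)$.
\item A semialgebraic set-valued map has a semialgebraic selection on its domain. The domain of a semialgebraic map splits into finitely many semialgebraic sets, on each of which the map is the restriction of a $C^1$ map defined on an open set.
\end{enumerate}

The next lemma says that a continuous semialgebraic function can be computed from finitely many of its values, by one of countably many rules.

\begin{lemma}\label{lem:alg}
Let $W\subseteq\R^l$ be open and semialgebraic over a countable field $K$, and let $g:W\to\R$ be continuous and semialgebraic. Then there are $k\ge0$, rational points $\xi_1,\dots,\xi_k\in W$ and a function $\tau:\R^k\times W\to\R$, semialgebraic over $K$, such that $w=(g(\xi_1),\dots,g(\xi_k))$ satisfies:
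\begin{enumerate}[(a)]
\item $g=\tau(w,\cdot)$;
\item for every rational $\xi\in W$, the function $\tau(\cdot,\xi)$ is $C^1$ near $w$.
\end{enumerate}
\end{lemma}
\proof
By (S2), a nonzero real polynomial, of degree $d$ say, vanishes on the graph of $g$. By continuity, a polynomial $Q$ of degree at most $d$ vanishes there if and only if $Q(\xi,g(\xi))=0$ for all rational $\xi\in W$. This is a homogeneous linear system for the finitely many coefficients of $Q$. It has a nonzero real solution, hence one in the field generated by its entries. So we may take $Q\ne0$ over a field $K'$ generated by $K$ and finitely many values of $g$ at rational points.

Apply (S3) over $K'$. On each of the connected sets, the continuous function $g$ equals one fixed root $y_i$. Thus $g$ is semialgebraic over $K'$ on a dense subset of $W$, and by continuity and (S1) on all of $W$.

Among the finitely many values choose a transcendence basis $w=(g(\xi_1),\dots,g(\xi_k))$ of $K'$ over $K$. Each remaining value is, for some $i$, the $i$-th real root of a nonzero polynomial with coefficients in $K[w]$. By (S1), the graph of $g$ is therefore the fiber over $w$ of a set $\Gamma\subseteq\R^k\times W\times\R$ that is semialgebraic over $K$. Let $\tau(w',\xi)$ be the number $y$ with $(w',\xi,y)\in\Gamma$ if there is exactly one, and $0$ otherwise. This gives (a).

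For rational $\xi$, the points near which $\tau(\cdot,\xi)$ is not $C^1$ form a set that is semialgebraic over $K$, by (S1), and has empty interior, by (S4). The coordinates of $w$ are algebraically independent over $K$, so (S2) shows that $w$ is not in this set.
\pend

\section{Main Results}

We consider the following inequalities.

\begin{definition}
Let $x_0\in\Omega$. The scalarized Minty inequality at $x_0$ is
\begin{equation}\label{mvi}\tag{$mvi_M$}
\forall x\in\Omega:\quad f(x)\ne f(x_0)\ \Rightarrow\ \exists z^*\in B:\ \vp'_{z^*}(x,x_0-x)<0.
\end{equation}
For convex $f$, the Stampacchia inequality in Giannessi's form is
\begin{equation}\label{svi}\tag{$svi$}
\forall u\in\R^n:\quad \bigl(\exists z^*\in B:\ \vp'_{z^*}(x_0,u)<0\bigr)\ \Rightarrow\ \bigl(\exists z^*\in B:\ \vp'_{z^*}(x_0,u)>0\bigr),
\end{equation}
and the scalarized and set-valued Stampacchia inequalities of \cite{CS} are
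\begin{align}
\forall x\in\dom f:\quad &f(x)\ne f(x_0)\ \Rightarrow\ \exists z^*\in B:\ \vp'_{z^*}(x_0,x-x_0)>0,\label{sviM}\tag{$svi_M$}\\
\forall x\in\dom f:\quad &f(x)\ne f(x_0)\ \Rightarrow\ 0\notin f'(x_0,x-x_0).\label{SVIM}\tag{$SVI_M$}
\end{align}
\end{definition}

For convex $f$ one has
\begin{equation}\label{eq:chain}
\eqref{sviM}\ \Rightarrow\ \eqref{svi}\ \Rightarrow\ x_0\text{ is a minimizer}\ \Rightarrow\ \eqref{mvi}.
\end{equation}
For the first implication, test \eqref{sviM} at $x_0+su$ with small $s>0$. For the second, $y\in D(x_0)$ gives a direction $y-x_0$ violating \eqref{svi}. For the third, minimality and $f(x)\ne f(x_0)$ give a scalarization with $\vp(x_0)<\vp(x)$; this argument also covers pseudoconvex $f$. By \cite[Section 3]{CS}, \eqref{SVIM} lies between \eqref{sviM} and minimality as well. The Minty inequality of \cite{CS} is also tested outside $\Omega$. It lies between minimality and \eqref{mvi}, so our equivalences apply to it too.

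Exceptional points occur even for semialgebraic data. The first function below is a variant of the counterexample in \cite{CS}.

\begin{example}\label{ex:false}
Let $f=f_\sigma$ with $S=[-1,1]$ and $\sigma(x,\theta)=\max\{\theta-x,0\}^2+(x-2)\theta^2$. Since $\sigma(\frac12,\theta)\le-\frac54\theta^2$ and $\sigma(0,\theta)=-\theta^2$, the point $0$ is not a minimizer. It solves \eqref{mvi}: use $\theta=0$ for $x<0$ and $\theta\in(0,x)$ for $x>0$. On the other hand, $0$ is a minimizer of $x\mapsto(x,x^2)+\R^2_+$ and violates \eqref{svi}.
\end{example}

Our proofs use only one consequence of the Minty inequality. Let $\M$ be the set of all $x_0\in\Omega$ for which there are \emph{no} points $x,y$ with
\begin{equation}\label{eq:segment}
y\in\Omega,\qquad x\in(x_0,y),\qquad y\preceq x,\qquad f(y)\ne f(x_0).
\end{equation}

\begin{lemma}\label{lem:M}
Let $f$ be convex or pseudoconvex.
\begin{enumerate}[(a)]
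\item $\M$ is a Borel set containing all solutions of \eqref{mvi}.
\item Each half-line issuing from a point $y\in\Omega$ contains at most one $x_0\in\M$ with $y\in D(x_0)$.
\end{enumerate}
\end{lemma}
\proof
The triples $(x_0,y,\lambda)\in\Omega^2\times(0,1)$ for which \eqref{eq:segment} holds with $x=(1-\lambda)x_0+\lambda y$ form the intersection of an open and a closed set. Its projection $\Omega\setminus\M$ is therefore $\sigma$-compact.

Assume \eqref{eq:segment}. By \eqref{eq:mono}, $x\preceq x'$ for all $x'\in[x_0,x]$, so $\vp'_{z^*}(x,x_0-x)\ge0$ for all $z^*\in B$. Moreover $y\in D(x_0)$, so $f(x)\ne f(x_0)$ by Lemma \ref{lem:order}(a). Hence $x_0$ violates \eqref{mvi}. Finally, of two points as in (b), the one farther from $y$ would not belong to $\M$.
\pend

\begin{lemma}\label{lem:sweep}
Let $f$ be convex and $N\subseteq\M$. Let $u:N\to\R^n$ satisfy, at every $x\in N$,
\[
\|u(x')-u(x)\|=O(\|x'-x\|)\ \text{ as }N\ni x'\to x,\qquad x-su(x)\notin\M\ \text{ for all }s>0.
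\]
Then $|N|=0$.
\end{lemma}
\proof
Sort the points of $N$ by the constant and the radius in the first condition, and cut the resulting sets into pieces of small diameter. This gives countably many sets on which $u$ is bounded and Lipschitz, so we may assume that it is so on $N$.

If $|N|>0$, let $U_\rho$ be the ball of radius $\rho$ about a point of outer density one of $N$. This is also a density point of the Borel set $\M$. For sufficiently small $s>0$, the map $x\mapsto x-su(x)$ sends $N\cap U_\rho$ into $U_{2\rho}\setminus\M$ and has a $2$-Lipschitz inverse. Thus $|N\cap U_\rho|\le2^n|U_{2\rho}\setminus\M|=o(\rho^n)$, a contradiction.
\pend

\begin{theorem}\label{thm:A}
Let $f:\R^n\to\G(\R^m,C)$ be convex, and let $f(x)$ be a semialgebraic set for almost every $x$.
\begin{enumerate}[(a)]
\item For almost every $x_0\in\Omega$,
\[
x_0\text{ solves \eqref{svi}}\ \Longleftrightarrow\ x_0\text{ is a minimizer}\ \Longleftrightarrow\ x_0\text{ solves \eqref{mvi}}.
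\]
\item If $f$ is constant on no segment of positive length in $\Omega$, these conditions are almost everywhere also equivalent to \eqref{sviM} and to \eqref{SVIM}.
\end{enumerate}
\end{theorem}
\proof
(a) Let $N$ be the set of points of $\M$ that violate \eqref{svi}. By \eqref{eq:chain} and Lemma \ref{lem:M}, it suffices to prove $|N|=0$. We may discard null sets and split $N$ into countably many parts, and we do so without changing its name.

For each $x\in\Omega$, the cone $B$ is the domain of the support function of $f(x)$. Hence $B$ is convex and semialgebraic. Choosing a basis of its span, we regard its relative interior $W$ as an open subset of $\R^l$, semialgebraic over a countable field $K$. The function $z^*\mapsto\vp_{z^*}(x)$ is concave and upper semicontinuous. It is thus continuous on $W$, and its values on $B$ are limits along segments from any fixed point of $W$ \cite[Theorem 7.5]{Ro}. Consequently, for $x,y\in\Omega$,
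\begin{equation}\label{eq:open}
\begin{gathered}
\text{if }\vp_{z^*}(y)<\vp_{z^*}(x)\text{ for one }z^*\in B,\\
\text{then this holds on a nonempty open subset of }W.
\end{gathered}
\end{equation}

\emph{Step 1: reduction to finitely many scalarizations.}
By Alexandrov's theorem \cite[Theorem 13.51]{RW}, a finite convex function on $\Omega$ has, at almost every point, a gradient which is differentiable there relative to the set where it exists. We may assume that this holds at each $x\in N$ for all $\vp_{z^*}$ with rational $z^*\in W$, and that $f(x)$ is semialgebraic.

For $x\in N$, apply Lemma \ref{lem:alg} to $z^*\mapsto\vp_{z^*}(x)$. There are only countably many choices of $(\xi_1,\dots,\xi_k,\tau)$, so we may assume that one choice serves all of $N$. With $\Phi=(\vp_{\xi_1},\dots,\vp_{\xi_k})$, we then have
\[
\vp_{z^*}(x)=\tau(\Phi(x),z^*)\qquad(x\in N,\ z^*\in W).
\]
For rational $z^*$, both sides are functions of $x\in\Omega$ that are differentiable at every point of $N$. They agree on $N$, so their gradients agree wherever $N$ has outer density one. Let $\gamma(w,z^*)$ be the gradient of $\tau(\cdot,z^*)$ at $w$ if this function is differentiable there, and $0$ otherwise. After discarding a null set,
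\begin{equation}\label{eq:grad}
\vp'_{z^*}(x,u)=\gamma(\Phi(x),z^*)\cdot\Phi'(x)u\qquad(x\in N,\ u\in\R^n,\ z^*\in W\text{ rational}).
\end{equation}

\emph{Step 2: a field of directions.}
For $w\in\R^k$, a $k\times n$ matrix $J$ and $u\in\R^n$, put
\[
W_\pm=\{z^*\in W\mid \pm\gamma(w,z^*)\cdot Ju>0\},
\]
and let $\mathcal U(w,J)$ be the set of all $u$ with $\Int W_+=\emptyset$ and $\Int W_-\ne\emptyset$. By (S1), $\mathcal U$ is semialgebraic.

We claim that $\mathcal U(\Phi(x),\Phi'(x))\ne\emptyset$ for $x\in N$. Let $u$ violate \eqref{svi} at $x$. By \eqref{eq:grad}, $W_+$ contains no rational point, so its interior is empty. Further, $\vp_{z^*}(x+su)<\vp_{z^*}(x)$ for some $z^*\in B$ and some $s>0$ with $x+su\in\Omega$. By \eqref{eq:open}, convexity and \eqref{eq:grad}, $W_-$ contains all rational points of a nonempty open set. By (S2) its interior is nonempty, which proves the claim.

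Let $U$ be a semialgebraic selection of $\mathcal U$, and set $u(x)=U(\Phi(x),\Phi'(x))$. After splitting $N$ according to the finitely many $C^1$ pieces of $U$, the field $u$ satisfies the first condition of Lemma \ref{lem:sweep}, because $\Phi$ and $\Phi'$ do.

\emph{Step 3: backward half-lines miss $\M$.}
Let $x\in N$ and $u=u(x)$. The set $W_+$ is nowhere dense, so the rational points of $W\setminus W_+$ are dense in $W$. For these $z^*$, \eqref{eq:grad} and convexity give $\vp_{z^*}(x)\le\vp_{z^*}(x-su)$ for all $s>0$. By \eqref{eq:open},
\begin{equation}\label{eq:back}
x\preceq x-su\qquad\text{whenever }s>0\text{ and }x-su\in\Omega.
\end{equation}
A rational point of $W_-$ shows that $f(x)\ne f(x-su)$. Therefore $x-su$, $x-\frac s2u$ and $x$ can play the roles of $x_0$, $x$ and $y$ in \eqref{eq:segment}, and $x-su\notin\M$. This is trivially true also for $x-su\notin\Omega$. Lemma \ref{lem:sweep} now gives $|N|=0$.

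(b) Repeat the proof for the points of $\M$ that violate \eqref{sviM}, replacing the requirement $\Int W_-\ne\emptyset$ by $u\ne0$. At such a point some $u\ne0$ makes all derivatives nonpositive, which gives the claim of Step 2. In Step 3, $f(x)=f(x-su)$ is still impossible: by \eqref{eq:back} and convexity it would make $f$ constant on $[x-su,x]$.
\pend

An additional assumption is needed in (b). Already for a scalar function that is minimal on a ball and larger outside, \eqref{sviM} fails throughout the interior of the ball, compare \cite{CS}.

We now drop all assumptions on the values. No Lipschitz field of directions is available any more, and Lemma \ref{lem:order}(b) takes its place.

\begin{proposition}\label{prop:plane}
Let $f:\R^n\to\G(Z,C)$ be convex or pseudoconvex, and let $P\subseteq\R^n$ be a two-dimensional affine subspace. Then $\{x_0\in\M\cap P\mid D(x_0)\cap P\ne\emptyset\}$ has two-dimensional measure zero.
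\end{proposition}
\proof
We work in $P$, with affine coordinates $(t,r)$, and write $G_t=\{r\mid(t,r)\in G\}$ for the sections of a set $G$.

\emph{Step 1: localization.}
Let $x_0$ belong to the set in question and let $y\in D(x_0)\cap P$. After exchanging the coordinates or changing a sign, $y$ has a larger first coordinate than $x_0$. By Lemma \ref{lem:order}(a) we may take this coordinate to be a rational number $L$. By continuity, $\Omega$ contains a compact rectangle $R\subseteq\{t<L\}$ around $x_0$ and a compact segment $\{L\}\times V$ around $y$, both with rational vertices, such that no value of $f$ on $R$ is taken on $\{L\}\times V$. Only countably many such configurations exist, and we fix one. Put
\[
E(x)=\{v\in V\mid (L,v)\preceq x\}\quad(x\in R),\qquad G=\{x\in R\mid E(x)\ne\emptyset\}.
\]
The map $E$ has a compact graph and convex values, and $G$ is compact. We have to show that $G\cap\M$ is null.

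For fixed $v$, the Borel set $\{x\in G\cap\M\mid v\in E(x)\}$ is null, by Lemma \ref{lem:M}(b) and polar coordinates. Remove these sets from $G\cap\M$ for all rational $v$. What remains is a Borel set $A$ on which $E$ is single-valued.

\emph{Step 2: a decreasing sequence of intervals.}
Let $t_0<t_1<L$, $\lambda=(t_1-t_0)/(L-t_0)$ and $F=G_{t_1}$. For $x_0=(t_0,r)\in A$ define
\[
J_0=(1-\lambda)r+\lambda V,\qquad J_{k+1}=(1-\lambda)r+\lambda\co\bigcup_{a\in F\cap J_k}E(t_1,a).
\]
These are compact intervals, possibly empty, and they decrease by induction. We claim that $F\cap J_k=\emptyset$ for some $k$.

Otherwise their intersection is an interval $J=(1-\lambda)r+\lambda[v_1,v_2]$. Each end point of $J_{k+1}$ has the form $(1-\lambda)r+\lambda v$ with $v\in E(t_1,a)$ and $a\in F\cap J_k$. Passing to convergent subsequences, we find $a_1,a_2\in F\cap J$ with $v_i\in E(t_1,a_i)$. Lemma \ref{lem:order}(b) gives $v_1,v_2\in E(x_0)$, hence $v_1=v_2$. But then $(t_1,a_1)$ lies on the open segment from $x_0$ to $(L,v_1)$, and $(L,v_1)\preceq(t_1,a_1)$. This contradicts $x_0\in\M$.

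\emph{Step 3: the gaps of $F$ control $A_{t_0}$.}
Let $O\supseteq G_{t_0}$ be a bounded open subset of $\R$. If $t_1$ is close to $t_0$, compactness gives $F\subseteq O$, and $J_0\subseteq O$ for all $r\in A_{t_0}$. Given $r\in A_{t_0}$, let $k$ be the first index with $F\cap J_k=\emptyset$. Then $J_k$ is nonempty and lies in a component $I$ of $O\setminus F$.

If $k=0$, then $(1-\lambda)r+\lambda\min V\in I$. If $k\ge1$, the interval $J_{k-1}\subseteq O$ meets both $I$ and $F$. So it contains an end point $e$ of $I$, and $e\in F$ because $e\in O$. It follows that
\[
(1-\lambda)r+\lambda\min E(t_1,e)\in J_k\subseteq I.
\]
Thus $(1-\lambda)A_{t_0}$ is covered by translates of the components of $O\setminus F$, each component being used at most three times. Therefore
\[
(1-\lambda)|A_{t_0}|\le3\bigl(|O|-|G_{t_1}|\bigr).
\]
If $t_0$ is a Lebesgue point of $t\mapsto|G_t|$, we can let $t_1\downarrow t_0$ along a sequence with $|G_{t_1}|\to|G_{t_0}|$. This gives $|A_{t_0}|\le3(|O|-|G_{t_0}|)$, and the right-hand side can be made arbitrarily small. By Fubini's theorem, $A$ is null.
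\pend

\begin{theorem}\label{thm:B}
Let $f:\R^n\to\G(Z,C)$ be convex or pseudoconvex. Then almost every solution $x_0$ of \eqref{mvi} satisfies $\dim D(x_0)\le n-2$. In particular, if $n\le2$, then for almost every $x_0\in\Omega$,
\[
x_0\text{ is a minimizer}\ \Longleftrightarrow\ x_0\text{ solves \eqref{mvi}}.
\]
\end{theorem}
\proof
By Lemma \ref{lem:order}(a), a nonempty set $D(x_0)$ contains a segment and has $x_0$ in its affine hull. So the second statement follows from the first. For $n=1$, a nonempty $D(x_0)$ contains a rational point, and by Lemma \ref{lem:M}(b) this happens for only countably many $x_0\in\M$.

Let $n\ge2$, $x_0\in\M$ and $\dim D(x_0)\ge n-1$. Choose a relative interior point $y$ of $D(x_0)$ and a hyperplane $H$ through $x_0$ and $y$ that lies in the affine hull of $D(x_0)$. Choose rational vectors $p,q$ close to $y-x_0$ such that $x_0+p$ and $x_0+q$ lie on opposite sides of $H$. The segment between these points meets $H$ close to $y$, hence in $D(x_0)$. So $x_0$ belongs to
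\[
N_\Pi=\{x\in\M\mid D(x)\cap(x+\Pi)\ne\emptyset\}
\]
for one of the countably many planes $\Pi$ spanned by two rational vectors. As in Lemma \ref{lem:M}, $N_\Pi$ is the intersection of $\M$ with a $\sigma$-compact set. Proposition \ref{prop:plane}, applied to the translates of $\Pi$, and Fubini's theorem give $|N_\Pi|=0$.
\pend

One might expect the Stampacchia inequality to be equally robust in the plane. To show that it is not, we need a set of Nikodym type with an additional property: the lines attached to any two of its points do not meet in the vertical strip between them. From now on $S=[0,1]^2$, and points are written $a=(t_a,r_a)$.

\begin{lemma}\label{lem:zigzag}
For every $\varepsilon>0$ there are a compact set $A\subseteq S$ with $|A|>1-\varepsilon$ and a continuous function $u:A\to[-1,1]$ such that for all $a,b\in A$ with $t_a<t_b$,
\begin{equation}\label{eq:zigzag}
\bigl(r_b-r_a-u(a)(t_b-t_a)\bigr)\bigl(r_b-r_a-u(b)(t_b-t_a)\bigr)>0.
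\end{equation}
\end{lemma}
\proof
Fix a norm on the two-dimensional space of affine functions of $t$. A \emph{cell} consists of a compact interval $I$ of positive length, affine functions $\alpha,\beta$ with $\alpha<\beta$ on $I$, and an open set $\mathcal V$ of affine functions containing the segment $[\alpha,\beta]$. Its trapezoid is $\{(t,r)\mid t\in I,\ \alpha(t)\le r\le\beta(t)\}$. The initial cell has $I=[0,1]$, $\alpha=0$, $\beta=1$, and $\mathcal V$ consists of the functions with slope in $(-1,1)$. Put $\eta_k=\eta/k$, where $\eta\in(0,1)$ is so small that $\prod_{k\ge1}(1-\eta_k^2)^2>1-\varepsilon$.

At stage $k\ge1$ every cell is subdivided as follows. Write $\beta-\alpha=p+q$ with affine functions $p,q$ that are positive on $I$, except that $p$ vanishes at the left and $q$ at the right end point. Starting from $\gamma_0=\alpha$, add $p/\nu$ and $q/\nu$ alternately, to obtain $\gamma_1,\dots,\gamma_{2\nu}=\beta$. The graphs of these functions cut the trapezoid into $2\nu$ triangles. For a large integer $\nu$, all segments $[\gamma_{j-1},\gamma_j]$ lie in $\mathcal V$ and are shorter than $1/k$.

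Let $[\alpha_j,\beta_j]$ be the concentric subsegment of $[\gamma_{j-1},\gamma_j]$ of relative length $1-\eta_k^2$. Obtain $I_j$ from $I$ by removing the fraction $\eta_k$ at the end where $\gamma_{j-1}=\gamma_j$. The trapezoid of $(I_j,\alpha_j,\beta_j)$ lies in the $j$-th triangle and has $(1-\eta_k^2)^2$ times its area.

If $i<j$, $\ell\in[\alpha_i,\beta_i]$ and $\ell'\in[\alpha_j,\beta_j]$, then $\ell'-\ell$ is a combination of $p$ and $q$ with two positive coefficients, and so it is positive on all of $I$. By compactness there are open sets $\mathcal V_j\supseteq[\alpha_j,\beta_j]$, of diameter less than $1/k$ and with closure in $\mathcal V$, such that
\begin{equation}\label{eq:sep}
\ell<\ell'\text{ on }I\qquad(i<j,\ \ell\in\mathcal V_i,\ \ell'\in\mathcal V_j).
\end{equation}
The cells $(I_j,\alpha_j,\beta_j,\mathcal V_j)$ are the children of the given cell. Their trapezoids are pairwise disjoint.

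Let $A$ be the set of points that lie in a trapezoid at every stage. It is compact and $|A|>1-\varepsilon$. Each $a\in A$ determines a nested sequence of cells, whose sets $\mathcal V$ have exactly one common element $\ell_a$. Each of these sets contains a function whose graph passes through $a$, so $\ell_a(t_a)=r_a$. The slope $u(a)$ of $\ell_a$ is continuous in $a$, since the finitely many trapezoids of a stage are disjoint and compact.

Finally, let $t_a<t_b$. The intervals of stage $k$ have length $\prod_{j\le k}(1-\eta_j)$, which tends to $0$. Hence $a$ and $b$ belong to different children of some cell. By \eqref{eq:sep}, $\ell_b-\ell_a$ has the same nonzero sign at $t_b$ and at $t_a$. These two values are the factors in \eqref{eq:zigzag}.
\pend

For such $A$ and $u$, put $w(a)=(1,u(a))$. Let $\Psi$ be the set of all $\psi\in C^\infty(\R^2)$ that are convex on $S$ and satisfy $\nabla\psi\cdot w<0$ on $A$.

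\begin{lemma}\label{lem:block}
For all $a\in A$ and $y\in S\setminus\{a\}$ there is $\psi\in\Psi$ with $\psi\bigl(\frac{a+y}2\bigr)<\psi(y)$.
\end{lemma}
\proof
If $t_y\le t_a$, one of the linear functions $\pm r-2t$ will do. Let $t_y>t_a$. Replace the coordinates $t,r$ by $t-t_a$ and $r-r_a-u(a)(t-t_a)$, and accordingly $u$ by $u-u(a)$. Now $a=0$, $|r|\le2$ on $S$ and $|u|\le2$. Inequality \eqref{eq:zigzag} says that
\[
r\ne0\quad\text{and}\quad1-tu/r>0\qquad\text{on }A\cap\{t>0\}.
\]
Put $\rho=t_y/8$. By compactness there is an even integer $p\ge2$ with $p(1-tu/r)>1$ on $A\cap\{t\ge2\rho\}$. The function $r^p/t^{p-1}$ is convex on $\{t>0\}$, being the perspective of $r^p$. On $A\cap\{t\ge2\rho\}$ its derivative along $w$ is
\[
(r/t)^p\bigl(1-p(1-tu/r)\bigr)<0.
\]
For small $\delta>0$, the function $g=r^p/t^{p-1}+\delta t$ still satisfies $\nabla g\cdot w<0$ there. It is convex, positive and positively homogeneous on $\{t>0\}$.

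It remains to modify $g$ for small $t$. Choose $\chi\in C^\infty(\R)$ with $\chi=0$ on $(-\infty,\rho]$ and $\chi=1$ on $[2\rho,\infty)$. Choose $\kappa\in C^\infty(\R)$ with $\kappa=0$ on $(-\infty,0]$ and $\kappa',\kappa''>0$ on $(0,\infty)$, and set
\[
h(t,r)=\kappa(3\rho-t+\rho r/4)+\kappa(3\rho-t-\rho r/4).
\]
Then $h$ is convex, $\nabla h\cdot w\le0$ on $A$, and $h=0$ on $S\cap\{t\ge4\rho\}$. On the compact set $S\cap\{t\le2\rho\}$ both arguments of $\kappa$ are positive. There the Hessian of $h$ is positive definite, and $\nabla h\cdot w<0$ at the points of $A$. Hence $\psi=\chi(t)g+ch$ belongs to $\Psi$ for large $c$. Moreover, $\psi(y/2)=g(y)/2<g(y)=\psi(y)$.
\pend

\begin{theorem}\label{thm:C}
For every $\varepsilon>0$ there are a function $\sigma\in C^\infty(S\times[0,1])$ as in Example \ref{ex:sigma} and a compact set $A_0\subseteq\Int S$ with $|A_0|>1-\varepsilon$, such that the convex function $f=f_\sigma$ is injective on $S$ and every $x_0\in A_0$ has the following properties.
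\begin{enumerate}[(a)]
\item $x_0$ is a minimizer of $f$.
\item There is a direction $w$ with $\nabla_x\sigma(x_0,\theta)\cdot w<0$ for all $\theta\in(0,1]$, while $\sigma(\cdot,0)$ is constant.
\item $x_0$ violates \eqref{svi}, \eqref{sviM} and \eqref{SVIM}.
\end{enumerate}
\end{theorem}
\proof
Let $\psi_0,\psi_1,\dots$ be dense in $\Psi$ for uniform convergence on $S$. The strict inequality of Lemma \ref{lem:block} can always be achieved by some $\psi_k$. Since $\pm r-2t\in\Psi$, the $\psi_k$ also separate the points of $S$. Let $\beta\in C^\infty(\R)$ be positive on $(\frac12,2)$ and zero elsewhere, and define
\[
\sigma(x,\theta)=-\theta^2+\sum_{k\ge0}\varepsilon_k\,\beta(2^k\theta)\,\psi_k(x).
\]
Choose $\varepsilon_k>0$ so that the $k$-th term and its partial derivatives up to order $k+2$ are bounded by $2^{-k}$ on $S\times[0,1]$. Then $\sigma$ is smooth, convex in $x$ and concave in $\theta$.

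Up to an additive constant, $\sigma(\cdot,2^{-k})$ is a positive multiple of $\psi_k$. So $f$ is injective on $S$. By Lemma \ref{lem:block} and convexity, every point of $A\cap\Int S$ solves \eqref{mvi}. By Theorem \ref{thm:B}, almost all of these points are minimizers, and we take for $A_0$ a compact set of such minimizers with $|A_0|>1-\varepsilon$. This proves (a).

Property (b) holds with $w=w(x_0)$, because for each $\theta\in(0,1]$ some $\beta(2^k\theta)$ is positive. Thus \eqref{svi} and \eqref{sviM} fail. By Taylor's formula there is $c$ with $\sigma(x_0+sw,\theta)\le\sigma(x_0,\theta)+cs^2$ for all $\theta$ and all small $s>0$. Hence
\[
cs(1,1)\in\frac1s\bigl(f(x_0+sw)\idif f(x_0)\bigr),
\]
so $0\in f'(x_0,w)$ and \eqref{SVIM} fails as well.
\pend

Adding variables on which $f$ does not depend gives, for every $n\ge2$, a set of positive measure of minimizers that violate \eqref{svi}.

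\begin{remark}
For convex functions, the table shows which implications hold almost everywhere.
\begin{center}
\begin{tabular}{l|c|c}
 & minimizer $\Rightarrow$ \eqref{svi} & \eqref{mvi} $\Rightarrow$ minimizer\\ \hline
semialgebraic values, any $n$ & yes & yes\\
arbitrary values, $n=2$ & no & yes\\
arbitrary values, $n\ge3$ & no & open
\end{tabular}
\end{center}
\end{remark}

\section{Application to vector optimization}

Let $C\subseteq\R^m$ be a pointed closed convex cone, $C\ne\{0\}$, and let $\psi:X_0\to\R^m$ be $C$-convex on a convex set $X_0\subseteq\R^n$. Its epigraphical extension, equal to $\psi(x)+C$ on $X_0$ and to $\emptyset$ elsewhere, is convex. The minimizers of the extension are the efficient points of $\psi$. Here $B=C^-$ and $\vp_{z^*}=-z^*\psi$. Since $C^-$ spans the dual space, $\psi$ has directional derivatives throughout $\Int X_0$ and is differentiable almost everywhere.

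\begin{corollary}\label{cor:vector}
Let $C$ be semialgebraic. For almost every $x_0\in X_0$ the following are equivalent.
\begin{enumerate}[(a)]
\item $\psi'(x,x_0-x)\notin C$ for all $x\in\Int X_0$ with $\psi(x)\ne\psi(x_0)$.
\item $x_0$ is efficient.
\item $\psi'(x_0)u\notin-C\setminus\{0\}$ for all $u\in\R^n$.
\item $x_0$ minimizes $\lambda\circ\psi$ for a linear functional $\lambda$ that is positive on $C\setminus\{0\}$.
\end{enumerate}
\end{corollary}
\proof
At an interior point of differentiability, (a) is \eqref{mvi} and (c) is \eqref{svi}. So Theorem \ref{thm:A} gives the equivalence of (a), (b) and (c). Clearly (d) implies (b). If (c) holds, the range of $\psi'(x_0)$ misses a compact base of $C$. Strict separation gives $\lambda$ that vanishes on this range and is positive on the base. The convex function $\lambda\circ\psi$ then has zero gradient at $x_0$, which proves (d).
\pend

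The corollary covers polyhedral, second-order and semidefinite cones. For $C=\R^m_+$, condition (d) is proper efficiency in the sense of \cite{Ge}. Hence, for any finitely many convex objectives, the improperly efficient points form a null set. This complements the density theorems of \cite{ABB,Ge} whenever the efficient set has positive measure.

\begin{example}
The corollary fails for countably many objectives. In the notation of Theorem \ref{thm:C}, let $\psi=(\varepsilon_k\psi_k)_{k\ge0}:S\to\ell^2$, ordered by $\ell^2_+$. This function induces the same order on $S$ as $f$, so every point of $A_0$ is efficient. At each of these points all components have a negative derivative in one common direction. Therefore no point of $A_0$ minimizes $\lambda\circ\psi$ for any nonzero $\lambda\in\ell^2_+$.
\end{example}

\section{Conclusion}

For convex functions with semialgebraic values, the sufficient condition of Stampacchia type and the necessary condition of Minty type describe the same set up to measure zero. For general values they can differ on nearly the whole domain, and in the plane it is always the Minty inequality that identifies almost all minimizers.

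The main remaining question is whether the equivalence in Theorem \ref{thm:B} holds for $n\ge3$. By Theorems \ref{thm:A} and \ref{thm:B}, a convex counterexample would need values that are not semialgebraic and improvement sets of codimension at least two.

\begin{thebibliography}{99}

\bibitem{ABB} K.~J. Arrow, E.~W. Barankin and D. Blackwell, Admissible points of convex sets, in: \emph{Contributions to the Theory of Games II}, Princeton University Press, 1953, 87--91.

\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.

\bibitem{CFM} L.~A. Caffarelli, M. Feldman and R.~J. McCann, Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs, \emph{J. Amer. Math. Soc.} 15 (2002), 1--26.

\bibitem{CGR} G.~P. Crespi, I. Ginchev and M. Rocca, Some remarks on the Minty vector variational principle, \emph{J. Math. Anal. Appl.} 345 (2008), 165--175.

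\bibitem{CHS} G.~P. Crespi, A.~H. Hamel and C. Schrage, A Minty variational principle for set optimization, arXiv:1403.2898.

\bibitem{CRS} G.~P. Crespi, M. Rocca and C. Schrage, Variational inequalities characterizing weak minimality in set optimization, arXiv:1407.4292.

\bibitem{CS} G.~P. Crespi and C. Schrage, Set-optimization meets variational inequalities, arXiv:1303.4212.

\bibitem{CS2} G.~P. Crespi and C. Schrage, Weak minimizers, minimizers and variational inequalities for set valued functions. A blooming wreath?, arXiv:1409.3383.

\bibitem{Cu} F. Cunningham, Jr., Three Kakeya problems, \emph{Amer. Math. Monthly} 81 (1974), 582--592.

\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

\bibitem{DIL} D. Drusvyatskiy, A.~D. Ioffe and A.~S. Lewis, Generic minimizing behavior in semialgebraic optimization, \emph{SIAM J. Optim.} 26 (2016), 513--534.

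\bibitem{Ge} A.~M. Geoffrion, Proper efficiency and the theory of vector maximization, \emph{J. Math. Anal. Appl.} 22 (1968), 618--630.

\bibitem{Gi80} F. Giannessi, Theorems of alternative, quadratic programs and complementarity problems, in: \emph{Variational Inequalities and Complementarity Problems}, Wiley, 1980, 151--186.

\bibitem{Gi98} F. Giannessi, On Minty variational principle, in: \emph{New Trends in Mathematical Programming}, Kluwer, 1998, 93--99.

\bibitem{HL} F. Heyde and A. L\"ohne, Solution concepts in vector optimization: a fresh look at an old story, \emph{Optimization} 60 (2011), 1421--1440.

\bibitem{La} D.~G. Larman, A compact set of disjoint line segments in $E^3$ whose end set has positive measure, \emph{Mathematika} 18 (1971), 112--125.

\bibitem{Ni} O. Nikodym, Sur la mesure des ensembles plans dont tous les points sont rectilin\'eairement accessibles, \emph{Fund. Math.} 10 (1927), 116--168.

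\bibitem{Ro} R.~T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.

\bibitem{YYT} X.~M. Yang, X.~Q. Yang and K.~L. Teo, Some remarks on the Minty vector variational inequality, \emph{J. Optim. Theory Appl.} 121 (2004), 193--201.

\end{thebibliography}
\end{document}
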